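# Random relaxation and the convergence exponent of the hybrid projection and contraction method in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid projection and contraction method converges strongly for monotone variational inequalities, but little is known about its speed. We study its non-inertial form in a Euclidean space of any dimension at least two. We assume that the problem has a nonsingular linearization at the solution, with quadratic remainder, and that the initial error is not an eigenvector of the linearized search direction. For every such problem, some sequences of relaxation parameters give an error of exact order $1/n$. We then draw the parameters independently from an interval $(0,\bar\gamma)$. For convex minimization with step size $\lambda$, $L$-Lipschitz gradient and $\bar\gamma\le 2(1-\lambda L)$, the error is almost surely $n^{-2+o(1)}$ along a set of indices of density one. The exponent $2$ is exact and does not depend on the dimension. For a class of rotational monotone problems, the exponent remains $1$.

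**MSC:** 65K15; 47J25; 90C25; 37H15

**Keywords:** Variational inequality problem; Hybrid method; Projection and contraction method; Random relaxation; Rate of convergence; Lyapunov exponent

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$ be monotone and $L$-Lipschitz continuous with $L>0$. The variational inequality problem asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1.1}$$

We write $VI(C,F)$ for its solution set. Constrained convex minimization and split feasibility are special cases.

In 1997, He [1] introduced the projection and contraction method. For $0<\lambda<1/L$, put

$$\begin{cases}y(x)=P_C(x-\lambda Fx),\\ d(x)=x-y(x)-\lambda\bigl(Fx-Fy(x)\bigr),\\ \varphi(x)=\langle x-y(x),d(x)\rangle.\end{cases} \tag{1.2}$$

The method replaces $x$ by $x-\gamma\varphi(x)d(x)/\|d(x)\|^2$, where $\gamma\in(0,2)$ is the relaxation parameter.

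A general way to make such methods converge in norm goes back to Haugazeau [2] in 1968. It was developed by Solodov and Svaiter [3], Bauschke and Combettes [4], and Nakajo and Takahashi [5], and is known as the hybrid method. In 2017, Dong et al. [6] combined it with inertia. In 2020, Tian and Jiang [7] applied this combination to He's method. With a constant step size, their scheme is

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ z_n=w_n-\gamma\varphi(w_n)d(w_n)/\|d(w_n)\|^2,\\ C_n=\{u:\|z_n-u\|\le\|w_n-u\|\},\\ Q_n=\{u:\langle u-x_n,x_1-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_1.\end{cases} \tag{1.3}$$

Here the denominator is squared, as in their proof [7, (3.5)]. They obtained strong convergence to $x^*=P_{VI(C,F)}x_1$ and examined the speed by experiments in $\mathbb R^m$.

The progress of a hybrid method is measured by the decreasing gap

$$G_n=\|x_1-x^*\|^2-\|x_1-x_n\|^2,$$

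which satisfies

$$\|x_n-x^*\|^2\le G_n\le2\|x_1-x^*\|\,\|x_n-x^*\|. \tag{1.4}$$

The closest result on rates that we know is due to Pang [8]. For Haugazeau's algorithm under a linear metric inequality, he obtained the order $1/n$ for the objective value and showed that this order occurs in a simple example. Rates for the related Halpern iteration under error bounds are given in [9].

We ask what the rate is for a typical choice of parameters. We take $\alpha_n=0$, as in [7, Remark 3.3], and let $\gamma=\gamma_n$ vary. Suppose that $2\le\dim H<\infty$, that $x^*$ is regular in the sense of Definition 2.4, and that $x_1-x^*$ is nonzero and is not an eigenvector of $B=d'(x^*)$. We prove the following.

1. Every nontrivial interval of relaxation parameters contains a sequence $\{\gamma_n\}$ for which $G_n$ and $\|x_n-x^*\|$ have exact order $1/n$ (Theorem 3.4).
2. Let $F$ be a gradient, and let the $\gamma_n$ be independent and uniform on $(0,\bar\gamma)$, where $\bar\gamma\le2(1-\lambda L)$. Then almost surely $G_n=n^{-2+o(1)}$, and $\|x_n-x^*\|=n^{-2+o(1)}$ along a set of indices of density one (Theorems 3.9 and 4.1).
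3. If the compression of $B$ to $(x_1-x^*)^\perp$ has no real eigenvalue, the same random parameters give the exponent $1$ (Theorem 3.10).

It is surprising that the second statement holds in every dimension. A hybrid step is long when the boundaries of $C_n$ and $Q_n$ are nearly parallel: an angle $\delta$ multiplies its progress by about $\delta^{-2}$. In $\mathbb R^m$, counting dimensions suggests that this angle occurs with frequency $\delta^{m-1}$, which would leave the exponent equal to $1$ for all $m\ge3$. We show that it can be reached with probability $\delta^{1+o(1)}$. The reason is that the rescaled iteration has invariant lines along which every transversal Lyapunov exponent is exactly zero.

Several ingredients come from other settings. Raydan and Svaiter [10] observed that random relaxation speeds up steepest descent. Gradient steps whose reciprocals follow the arcsine law were studied in [11–13], and Remark 3.11 explains the connection. We also use the invariance of Cauchy laws under maps of Boole's type [14], and the change of measure that is standard in large deviation lower bounds [15].

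## 2 Preliminaries

Except in Sect. 4.2, $H$ is a Euclidean space with $\dim H\ge2$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Lemma 2.1** ([7, Lemmas 2.5 and 2.6]) *Let $x\in H$ and $z\in C$. Then $z=P_Cx$ if and only if $\langle x-z,u-z\rangle\le0$ for all $u\in C$. In this case $\|x-u\|^2\ge\|x-z\|^2+\|u-z\|^2$ for all $u\in C$.*

**Lemma 2.2** ([1]; [7, (3.3) and (3.7)]) *For $x\in H$ and $x^*\in VI(C,F)$, the mappings (1.2) satisfy*

$$\langle d(x),x-x^*\rangle\ge\varphi(x)\ge(1-\lambda L)\|x-y(x)\|^2.$$

Our proofs use only the following properties of $d$ and $\varphi$.

**Definition 2.3** Continuous mappings $d:H\to H$ and $\varphi:H\to\mathbb R$ form a *regular pair at $x^*$* if the following conditions hold.

(A1) $\langle d(x),x-x^*\rangle\ge\varphi(x)>0$ for all $x\ne x^*$.

(A2) There are a linear operator $B$ and a positive definite quadratic form $\Phi$ such that, as $u\to0$,

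$$d(x^*+u)=Bu+O(\|u\|^2),\qquad\varphi(x^*+u)=\Phi(u)+O(\|u\|^3).$$

These conditions imply

$$\langle Bu,u\rangle\ge\Phi(u)>0,\quad\forall u\ne0. \tag{2.1}$$

**Definition 2.4** A point $x^*\in VI(C,F)$ is a *regular solution* if there are linear operators $A$ and $J$ such that

$$F(x^*+u)=Fx^*+Au+O(\|u\|^2),\qquad P_C(x^*-\lambda Fx^*+u)=x^*+Ju+O(\|u\|^2),$$

and $I-JM$ is invertible, where $M=I-\lambda A$.

The expansion of $P_C$ holds, for example, if $x^*$ is interior to $C$. It also holds if $C$ is a polyhedron and $-Fx^*$ lies in the relative interior of the normal cone at $x^*$. In both cases $P_C$ is locally affine. The invertibility is automatic if $A$ is symmetric and positive definite, since then $\|JM\|<1$.

**Lemma 2.5** *If $x^*$ is a regular solution, then (1.2) defines a regular pair at $x^*$, with*

$$B=M-MJM,\qquad\Phi(u)=\langle M^{-1}Bu,Bu\rangle. \tag{2.2}$$

*Proof* For $x=x^*+u$, we have $x-y(x)=(I-JM)u+O(\|u\|^2)$ and $d(x)=M(x-y(x))+O(\|u\|^2)$. This gives the expansions in (A2), with (2.2). The form $\Phi$ is positive definite because $\langle Mu,u\rangle\ge(1-\lambda L)\|u\|^2$.

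The first expansion also shows that $x^*$ is isolated in the convex set $VI(C,F)$. Hence it is the only solution, and Lemma 2.2 gives (A1). □

**Definition 2.6** A hybrid sequence $\{x_n\}$ *converges with exponent $p$* if, for every $\varepsilon>0$,

(i) $n^{-p-\varepsilon}\le G_n\le n^{-p+\varepsilon}$ and $\|x_n-x^*\|\ge n^{-p-\varepsilon}$ for all large $n$;

(ii) $\|x_n-x^*\|\le n^{-p+\varepsilon}$ for all $n$ outside a set of density zero.

We need three probabilistic facts. For $\omega\in\mathbb C$ with $\operatorname{Im}\omega>0$, let $\mu_\omega$ be the Cauchy law on $\mathbb R$ with density $\operatorname{Im}\omega/(\pi|s-\omega|^2)$.

**Lemma 2.7** (cf. [14])

(i) *Let $\psi(s)=a_1s+a_0-a_{-1}/s$ with $a_0\in\mathbb R$ and $a_1,a_{-1}>0$. If $\psi(\omega)=\omega$, then $\psi$ preserves $\mu_\omega$.*

(ii) *If $p$ is a nonzero real polynomial with only real zeros, then $\int\log|p|\,d\mu_\omega=\log|p(\omega)|$.*

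*Proof* The function $\psi$ maps the upper half-plane into itself, so $e^{i\tau\psi}$ is bounded and holomorphic there for $\tau>0$. Poisson's formula gives $\int e^{i\tau\psi}\,d\mu_\omega=e^{i\tau\omega}$. This is the characteristic function of $\mu_\omega$, which proves (i). For (ii), apply the Poisson identity $\int\log|s-a|\,\mu_\omega(ds)=\log|\omega-a|$, $a\in\mathbb R$, to each factor of $p$. □

**Lemma 2.8** (Ergodic theorem; see [16, Chap. 5]) *Let $\Pi$ be a probability measure on $\mathbb R^2$ with both marginals equal to $\mu$. Suppose that $\mu(E)\in\{0,1\}$ for every Borel set $E$ such that $1_E(s)=1_E(s')$ for $\Pi$-almost all $(s,s')$. Let $\{\xi_j\}_{j\ge1}$ be a Markov chain whose kernel is the conditional law of $s'$ given $s$, and whose initial law is absolutely continuous with respect to $\mu$. Then, for every $\phi\in L^1(\Pi)$,*

$$\frac1N\sum_{j=1}^N\phi(\xi_j,\xi_{j+1})\to\int\phi\,d\Pi\quad\text{almost surely.}$$

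**Lemma 2.9** *Let $X_n\ge0$ be random variables with $\sup_n\mathbb EX_n^\sigma<\infty$, where $0<\sigma\le1$. Then $\sum_{j\le n}X_j=O(n^\tau)$ almost surely for each $\tau>1/\sigma$.*

*Proof* The series $\sum_j(X_j/j^\tau)^\sigma$ has finite expectation. Hence $\sum_jX_j/j^\tau<\infty$ almost surely. □

## 3 Main results

Let $(d,\varphi)$ be a regular pair at $x^*$, and fix $\bar\gamma\in(0,2)$.

**Algorithm 1** Take $x_1\ne x^*$ and parameters $\gamma_n\in(0,\bar\gamma)$. For $n\ge1$, compute

$$\begin{cases}z_n=x_n-\gamma_n\varphi(x_n)d(x_n)/\|d(x_n)\|^2,\\ C_n=\{u\in H:\|z_n-u\|\le\|x_n-u\|\},\\ Q_n=\{u\in H:\langle u-x_n,x_1-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_1.\end{cases} \tag{3.1}$$

By *random relaxation* we mean that the $\gamma_n$ are independent, with a common density that is bounded, continuous and positive on $(0,\bar\gamma)$. The uniform law is an example.

Put

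$$D=\|x_1-x^*\|,\qquad\nu=\frac{x_1-x^*}{D},\qquad V=\nu^\perp,\qquad B_0=PB|_V,$$

where $P$ is the orthogonal projection onto $V$. By (2.1), $B$ and $B_0$ are invertible and their real eigenvalues are positive. We call $x_1$ *generic* if $\nu$ is not an eigenvector of $B$, that is, if $PB\nu\ne0$. Almost every $x_1$ is generic unless $B$ is a multiple of $I$.

### 3.1 Geometry of one step

We translate so that $x^*=0$. Write $c_n=\gamma_n/2$, $\bar c=\bar\gamma/2<1$, $d_n=d(x_n)$, $\varphi_n=\varphi(x_n)$ and $m_n=c_n\varphi_n$. Then

$$C_n=\{u:\langle d_n,x_n-u\rangle\ge m_n\}.$$

Suppose that $x_n\ne0$ and $0\in\operatorname{int}Q_n$, as is the case for $n=1$. By (A1), $0\in\operatorname{int}C_n$. Thus $x_{n+1}$ exists, and Lemma 2.1 gives $C_n\cap Q_n\subset Q_{n+1}$. Since $P_{Q_n}x_1=x_n\notin C_n$, the point $x_{n+1}$ lies on the boundary of $C_n$, so it is nonzero. By induction, the algorithm is well defined.

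For $n\ge2$, the number $R_n=\|x_1-x_n\|$ is positive. Define

$$\nu_n=\frac{x_1-x_n}{R_n},\qquad r_n=\langle x_n,\nu_n\rangle,\qquad h_n=\langle x_n,\nu\rangle,\qquad\Gamma_n=G_n-G_{n+1}.$$

Here $r_n>0$ is the distance from $0$ to the boundary of $Q_n$. Expanding the squares, we find

$$G_n=2R_nr_n+\|x_n\|^2=2Dh_n-\|x_n\|^2. \tag{3.2}$$

Consequently,

$$\|x_n\|^2\le G_n\le2Dh_n\le2G_n,\qquad h_{n+1}\le2h_n\le2\|x_n\|. \tag{3.3}$$

Decompose $d_n=\rho_n\nu_n+v_n$ with $v_n\perp\nu_n$. Call step $n$ *tangential* if $R_n\|v_n\|^2>m_n\rho_n$.

**Lemma 3.1** *If step $n$ is tangential, then $v_n\ne0$ and*

$$x_{n+1}=x_n-\frac{m_n}{\|v_n\|^2}v_n,\qquad\Gamma_n=\frac{m_n^2}{\|v_n\|^2}. \tag{3.4}$$

*Otherwise $\rho_n>0$ and*

$$x_{n+1}=x_1-\frac{R_n\rho_n+m_n}{\|d_n\|^2}d_n,\qquad\Gamma_n\ge\frac{R_n\rho_nm_n}{\|d_n\|^2}. \tag{3.5}$$

*In both cases, with the last term read as $+\infty$ if $v_n=0$,*

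$$\frac{m_n^2}{\|d_n\|^2}\le\|x_{n+1}-x_n\|^2\le\Gamma_n\le\frac{m_n^2}{\|v_n\|^2}. \tag{3.6}$$

*Proof* If $v_n=0$, then $\rho_nr_n=\langle d_n,x_n\rangle>0$, so the step is not tangential. If $v_n\ne0$, put $t=m_n/\|v_n\|^2$. The point $x_n-tv_n$ lies on the boundaries of both half-spaces, which gives the last inequality in (3.6). Moreover,

$$x_1-(x_n-tv_n)=(R_n-t\rho_n)\nu_n+td_n.$$

In the tangential case this is a nonnegative combination of the two outer normals, and (3.4) follows.

In the other case $\rho_n>0$, and the point in (3.5) is $P_{C_n}x_1$. It lies in $Q_n$ because

$$\langle P_{C_n}x_1-x_n,\nu_n\rangle=\frac{R_n\|v_n\|^2-m_n\rho_n}{\|d_n\|^2}\le0.$$

Also $\|d_n\|^2\Gamma_n=2R_n\rho_nm_n+m_n^2-R_n^2\|v_n\|^2\ge R_n\rho_nm_n$.

The first two inequalities in (3.6) follow from $x_{n+1}\in C_n$ and from Lemma 2.1 applied to $Q_n$. □

From now on, $k$ and $K$ denote positive constants that may change from line to line. They depend neither on $n$ nor on the values taken by the parameters. An index $n$ is *late* if $G_n\le G_*$, where $G_*>0$ is a deterministic threshold that we decrease finitely many times. Every index after a late one is late.

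For late $n$, (A2), (3.2) and (3.3) give

$$R_n\ge\frac D2,\quad r_n\le\frac{G_n}D\le2h_n,\quad\varphi_n\asymp\|x_n\|^2,\quad\|d_n\|\asymp\|x_n\|,\quad\|\nu_n-\nu\|\le K\|x_n\|. \tag{3.7}$$

The rescaled state of the algorithm is

$$g_n=\frac{PBx_n}{h_n}\in V.$$

For $g\in V$, put $u(g)=\nu+B_0^{-1}(g-PB\nu)$ and $q(g)=\Phi(u(g))$. Then $PBu(g)=g$ and $x_n=h_nu(g_n)$. Hence, for late $n$,

$$\|x_n\|\asymp h_n(1+\|g_n\|),\qquad v_n=h_ng_n+O(\|x_n\|^2),\qquad q(g)\asymp1+\|g\|^2. \tag{3.8}$$

Finally, put $Y_n=\|x_n\|/r_n\ge1$. With the constant $\Lambda$ of the next lemma, define

$$X_n=\begin{cases}\min\{\|g_n\|^{-2},r_n^{-1}\},&\text{if }Y_n<\Lambda,\\0,&\text{if }Y_n\ge\Lambda.\end{cases}$$

**Lemma 3.2** *There are $\kappa\in(0,1)$ and $\Lambda>1$ such that the following statements hold for late $n$.*

(i) *$\|x_{n+1}\|\ge\kappa\|x_n\|$ and $r_{n+1}\ge\min\{r_n,\kappa\|x_n\|\}\ge\kappa r_n$.*

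(ii) *If step $n$ is not tangential, then $\|v_n\|^2\le K\|x_n\|^3$ and $\Gamma_n\ge kc_nG_n$.*

(iii) *If $Y_n\ge\Lambda$, then step $n$ is tangential, $r_{n+1}\ge r_n$, and $\|x_{n+1}\|^2\le(1-kc_n)\|x_n\|^2$.*

(iv) *If $Y_n<\Lambda$, then $Y_{n+1}\le KX_n^{1/2}$. In all cases,*

$$r_{n+1}^{-1}-r_n^{-1}\le KX_n. \tag{3.9}$$

*Proof* (i) By (A1), $C_n$ contains the ball about $0$ of radius $(1-\bar c)\varphi_n/\|d_n\|$, and this radius is at least $\kappa\|x_n\|$. Now use $x_{n+1}\in\partial C_n$ and $C_n\cap Q_n\subset Q_{n+1}$.

(ii) We have $R_n\|v_n\|^2\le m_n\rho_n\le K\|x_n\|^3$. Thus $\rho_n\ge\|d_n\|/2$, and (3.5) gives $\Gamma_n\ge kc_n\|x_n\|\ge kc_nG_n$.

(iii) Choose $\Lambda\ge1/\kappa$ so large that $Y_n\ge\Lambda$ implies

$$\langle v_n,x_n\rangle=\langle d_n,x_n\rangle-\rho_nr_n\ge\tfrac34\varphi_n.$$

Then $\|v_n\|\ge k\|x_n\|$, so the step is tangential by (ii). By (i), $r_{n+1}\ge r_n$. By (3.4),

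$$\|x_{n+1}\|^2=\|x_n\|^2-\frac{m_n}{\|v_n\|^2}\bigl(2\langle v_n,x_n\rangle-m_n\bigr)\le\|x_n\|^2-\frac{c_n\varphi_n^2}{2\|d_n\|^2}.$$

The contraction follows from (3.7).

(iv) By (iii), we may assume that $Y_n<\Lambda$. Then $\|x_n\|\asymp h_n\asymp r_n\asymp G_n$, $\|g_n\|\le K$ and $X_n\ge k$. We claim that

$$\Gamma_n\le Kr_n^2X_n.$$

If $\|g_n\|^2\le r_n$, this follows from $\Gamma_n\le G_n$. Otherwise (3.8) gives $\|v_n\|\ge r_n\|g_n\|/4$, and the claim follows from (3.6).

Thus $\|x_{n+1}\|\le\|x_n\|+\Gamma_n^{1/2}\le Kr_nX_n^{1/2}$, and (i) gives the bound on $Y_{n+1}$. Next, $R_{n+1}-R_n\le\Gamma_n/D$, so (3.2) yields

$$\begin{aligned}2R_{n+1}(r_n-r_{n+1})&=2(R_{n+1}-R_n)r_n+\Gamma_n+\|x_{n+1}\|^2-\|x_n\|^2\\&\le Kr_n^2X_n.\end{aligned}$$

Divide by $r_nr_{n+1}\ge\kappa r_n^2$ to obtain (3.9). □

**Lemma 3.3** *Let $x_1$ be generic and let $n$ be late. Given $x_n$, the set of $c_n\in(0,\bar c)$ for which $\|g_{n+1}\|\le\delta$ has Lebesgue measure at most $K\delta$, for every $\delta>0$.*

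*Proof* By (3.3), the inequality implies $\|PBx_{n+1}\|\le2\delta\|x_n\|$. By Lemma 3.1, $x_{n+1}$ is an affine function of $c_n$ on each of at most two intervals. Its derivative is $-\varphi_nv_n/\|v_n\|^2$ on the first and $-\varphi_nd_n/\|d_n\|^2$ on the second. Both derivatives have norm at least $k\|x_n\|$.

On the first interval, $v_n/\|v_n\|$ is within $O(\|x_n\|)$ of $V$, and $PB$ is injective on $V$. If the second interval is nonempty, Lemma 3.2(ii) gives $d_n/\|d_n\|=\nu+O(\|x_n\|^{1/2})$, and $PB\nu\ne0$. Hence, on each interval, the affine function $c_n\mapsto PBx_{n+1}$ has a derivative of norm at least $k\|x_n\|$. The assertion follows. □

### 3.2 The worst case and a general lower bound

Under random relaxation, let $\mathcal F_n$ be the $\sigma$-field generated by $c_1,\dots,c_{n-1}$.

**Theorem 3.4** *Let $\{x_n\}$ be generated by Algorithm 1 for a regular pair.*

(i) *Under random relaxation, $x_n\to x^*$ and $G_n=O(1/n)$ almost surely.*

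(ii) *Let $x_1$ be generic, and let $\mathcal I\subset(0,\bar\gamma)$ be a compact interval of positive length. There is a sequence $\{\gamma_n\}\subset\mathcal I$ for which $G_n\asymp\|x_n-x^*\|\asymp1/n$.*

*Proof* (i) By (3.6), $\sum_{n\ge2}c_n^2\varphi_n^2/\|d_n\|^2\le D^2$. Since $c_n$ is independent of $x_n$, taking expectations shows that $\sum\varphi_n^2/\|d_n\|^2<\infty$ almost surely. The sequence $\{x_n\}$ is bounded, so $\varphi_n\to0$. By (A1) and compactness, $x_n\to0$.

For late $n$, (3.6) and (3.7) give $\Gamma_n\ge kc_n^2G_n^2$, and therefore

$$G_{n+1}^{-1}-G_n^{-1}\ge kc_n^2. \tag{3.10}$$

The strong law of large numbers gives $G_n=O(1/n)$.

(ii) The same inequalities give $G_n=O(1/n)$ for every sequence in $\mathcal I$. Choose the parameters arbitrarily until an index is late. By Lemma 3.3, for a small fixed $\delta>0$ we can choose each subsequent $\gamma_n\in\mathcal I$ so that $\|g_{n+1}\|>\delta$. Then $\{X_n\}$ is bounded. Lemma 3.2 shows that $r_n\ge k/n$ and that $\{Y_n\}$ is bounded. Since $r_n\le G_n/D$ for late $n$, the result follows. □

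**Lemma 3.5** *Let $x_1$ be generic, and use random relaxation. Almost surely, for every $\varepsilon>0$, we have $r_n^{-1}=O(n^{2+\varepsilon})$, and the set $\{n:Y_n>n^\varepsilon\}$ has density zero.*

*Proof* Almost surely some index is late. It therefore suffices to fix $n_0$ and argue conditionally on $\mathcal F_{n_0}$, on the event that $n_0$ is late.

Lemma 3.3 gives $\mathbb P(X_n>y)\le Ky^{-1/2}$ for $n>n_0$. Thus $\sup_{n>n_0}\mathbb EX_n^\sigma<\infty$ for $0<\sigma<1/2$. The first assertion follows from (3.9) and Lemma 2.9.

By Lemma 3.2(iii) and (iv),

$$Y_{n+1}^{1/2}\le(1-kc_n)^{1/4}Y_n^{1/2}+KX_n^{1/4}.$$

The factor $(1-kc_n)^{1/4}$ is independent of $Y_n$ and has mean less than $1$. Hence $\sup_{n\ge n_0}\mathbb EY_n^{1/2}<\infty$. By Markov's inequality, $\sum n^{-1}1_{\{Y_n>n^\varepsilon\}}$ has finite expectation. Kronecker's lemma gives the second assertion. □

### 3.3 The rescaled iteration

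For $g\in V\setminus\{0\}$ and $c\in(0,\bar c)$, define

$$\Psi_c(g)=(I-tB_0)g,\qquad t=\frac{c\,q(g)}{\|g\|^2}. \tag{3.11}$$

A *model orbit* is a finite sequence $g^{j+1}=\Psi_{c^j}(g^j)$, $0\le j<N$, with $g^0,\dots,g^{N-1}\ne0$. If $t_j$ are the corresponding values of $t$, then

$$g^N=p(B_0)g^0,\qquad p(b)=\prod_{j=0}^{N-1}(1-t_jb). \tag{3.12}$$

**Lemma 3.6** *Let $\mathcal K\subset V\times(0,\bar c)^N$ be a compact set of initial points and parameters that generate model orbits. There is $K$ such that, if $G_n$ is small enough and $(g_n,c_n,\dots,c_{n+N-1})\in\mathcal K$, then the corresponding model orbit satisfies $\|g_{n+N}-g^N\|\le KG_n$.*

*Proof* Let $g_n$ range over a compact subset of $V\setminus\{0\}$. Then

$$\|x_n\|\asymp h_n,\qquad v_n=h_ng_n+O(h_n^2),\qquad\varphi_n=h_n^2q(g_n)+O(h_n^3).$$

For small $G_n$ the step is tangential, by Lemma 3.2(ii). Thus $x_{n+1}=x_n-th_ng_n+O(h_n^2)$, with $t$ as in (3.11). Since $g_n\perp\nu$, we obtain

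$$h_{n+1}=h_n+O(h_n^2),\qquad PBx_{n+1}=h_n\Psi_{c_n}(g_n)+O(h_n^2).$$

This proves the case $N=1$. The general case follows by induction, because $\Psi_c$ is Lipschitz on compact subsets of $V\setminus\{0\}$, uniformly in $c$. □

In the rest of this subsection we assume the following condition.

(A3) $B_0$ is diagonalizable over $\mathbb R$. Moreover, $\bar c\,b'\,\Phi(B^{-1}e)\le1$ whenever $e$ is a unit eigenvector of $B_0$ and $b'$ is an eigenvalue of $B_0$ different from that of $e$.

Section 4 verifies (A3) for convex problems. For an eigenvalue $b$ of $B_0$, let $V_b$ be its eigenspace, and let $E_b$ be the projection onto $V_b$ along the other eigenspaces.

**Lemma 3.7**

(i) *If $E_bg\ne0$, some model orbit leads from $g$ to a nonzero point of $V_b$ and uses the value $t=1/b'$ for every eigenvalue $b'\ne b$.*

(ii) *If $e\in V_b$ is a unit vector and $s,s'\ne0$, some model orbit leads from $se$ to $s'e$.*

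*Proof* By (3.8), the values of $t$ available at $g$ include the interval $(0,k(1+\|g\|^{-2}))$. Fix $t_*<k$ smaller than the reciprocal of every eigenvalue. Repeating the step $t_*$ makes $g$ arbitrarily small without annihilating any of its components.

Once $g$ is small enough, the steps $1/b'$, $b'\ne b$, are available in succession. They annihilate all components except the one in $V_b$. This proves (i).

For (ii), first make $|s|$ small. Then $t=(1+|s'|/|s|)/b$ is available, since it is $o(s^{-2})$. It leads to $-\operatorname{sign}(s)|s'|e$. If the sign is wrong, repeat the procedure once. □

The next lemma is the main point of the paper. It says that an orbit can move closer to an eigenspace by a large factor with a probability that is an arbitrarily small power of that factor.

**Lemma 3.8** *Suppose that $B_0$ has at least two eigenvalues. Let $g\in V_b\setminus\{0\}$ and $\varepsilon,\zeta>0$. There are $N\in\mathbb N$, $S\ge1$ and a compact set $U\subset(0,\bar c)^N$ such that, under random relaxation,*

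$$\mathbb P\bigl((c_1,\dots,c_N)\in U\bigr)\ge\exp(-\varepsilon S),$$

*and every element of $U$ generates a model orbit from $g$ with*

$$\zeta<\|g^N\|<2\zeta,\qquad|p(b')|<\exp(-S)\quad\text{for all eigenvalues }b'\ne b. \tag{3.13}$$

*Proof* The argument has three steps.

*Step 1. All transversal Lyapunov exponents vanish.*

Put $e=g/\|g\|$, and write $q(se)=q_2s^2+2q_1s+q_0$. This polynomial is positive on $\mathbb R$. By (2.1),

$$0<q_2=\Phi(e)/b^2\le1/b.$$

Let $\omega$ be its zero in the upper half-plane, and put $\mu=\mu_\omega$. On the line $\mathbb Re$, the map $\Psi_c$ acts as

$$\psi_c(s)=s-\frac{cb\,q(se)}s=(1-cbq_2)s-2cbq_1-\frac{cbq_0}s.$$

This function fixes $\omega$. By Lemma 2.7(i), it preserves $\mu$ for every $c\in(0,\bar c)$.

Let $b'\ne b$ be another eigenvalue. At the point $se$,

$$1-tb'=\frac{s^2-cb'q(se)}{s^2}. \tag{3.14}$$

We claim that the numerator has only real zeros. Consider the quadratic form

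$$u\mapsto\|PBu\|^2-cb'\Phi(u)$$

on the plane $B^{-1}\operatorname{span}\{e,\nu\}$. It is negative at $B^{-1}\nu$, and it is positive at $B^{-1}e$ by (A3). It is therefore a product of two real linear forms. The numerator in (3.14) is its restriction to the affine line $s\mapsto u(se)$ in this plane, which proves the claim.

At $s=\omega$, the numerator and the denominator in (3.14) both equal $\omega^2$. Lemma 2.7(ii) gives

$$\int\log\Bigl|1-\frac{cb'q(se)}{s^2}\Bigr|\,\mu(ds)=0,\quad\forall c\in(0,\bar c). \tag{3.15}$$

*Step 2. A small change of measure makes these exponents negative.*

Let $\Pi$ be the law of $(s,\psi_c(s))$, where $s$ has law $\mu$ and $c$ is an independent copy of $c_1$. Both marginals of $\Pi$ equal $\mu$. A pair $(s,s')$ determines the step $t(s,s')=(1-s'/s)/b$. The measure $\Pi$ is concentrated on the open set

$$\Omega=\{(s,s'):s\ne0,\ 0<t(s,s')<\bar c\,q(se)/s^2\},$$

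where it has a positive continuous density.

Put $\phi_{b'}=\log|1-b't(s,s')|$. Its positive part is at most $\log(K(1+s^{-2}))$, which is $\mu$-integrable. By (3.15), $\phi_{b'}\in L^1(\Pi)$ and $\int\phi_{b'}\,d\Pi=0$.

By Lemma 3.7, there is a closed model orbit $s_0e,\dots,s_le=s_0e$ that uses each value $t=1/b'$ with $b'\ne b$. Choose short compact intervals $I_j$ about $s_j$, with $I_l=I_0$ and $I_j\times I_{j+1}\subset\Omega$. Let $\Pi'$ be the average of the uniform laws on these $l$ rectangles. Its two marginals coincide.

Each $\phi_{b'}$ is bounded above on all the rectangles, and it tends uniformly to $-\infty$ on one of them as the intervals shrink. We can therefore fix the intervals so that

$$\int\phi_{b'}\,d\Pi'\le-1,\quad\forall b'\ne b.$$

There is then a constant $K_1$ with $\Pi'\le K_1\Pi$.

For $0<\eta<1$, let $\Pi_\eta=(1-\eta)\Pi+\eta\Pi'$, and let $\mu_\eta$ be its marginal. The density $w=d\Pi_\eta/d\Pi$ is bounded above and bounded away from zero. We have

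$$\int\phi_{b'}\,d\Pi_\eta\le-\eta,\qquad\int\log w\,d\Pi_\eta\le\int(w-1)^2\,d\Pi\le K_1\eta^2. \tag{3.16}$$

The measure $\Pi_\eta$ satisfies the hypothesis of Lemma 2.8. Indeed, suppose that $1_E(s)=1_E(s')$ almost everywhere on $\Omega$. Considering rectangles in $\Omega$, we see that $1_E$ is almost everywhere constant near each $s\ne0$, and hence on each half-line. The two constants agree because $\Omega$ contains pairs of opposite signs.

*Step 3. We return to the original law.*

Let $\xi_0=\|g\|$ and $\xi_j=\psi_{c_j}(\xi_{j-1})$. Almost surely no $\xi_j$ is zero. Let $\mathbb Q$ be the law of the chain that makes the same first transition and afterwards uses the kernel of $\Pi_\eta$. Up to time $N$, the density of $\mathbb Q$ with respect to the original law is

$$Z_N=\prod_{j=1}^{N-1}\frac{w(\xi_j,\xi_{j+1})}{(d\mu_\eta/d\mu)(\xi_j)}.$$

The law of $\xi_1$ is absolutely continuous with respect to $\mu_\eta$, and $\int\log(d\mu_\eta/d\mu)\,d\mu_\eta\ge0$. Write $p_N$ for the polynomial (3.12) of the first $N$ steps. Lemma 2.8 and (3.16) give, $\mathbb Q$-almost surely,

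$$\lim_{N\to\infty}\frac{\log Z_N}N\le K_1\eta^2,\qquad\lim_{N\to\infty}\frac{\log|p_N(b')|}N\le-\eta\quad(b'\ne b).$$

The same lemma shows that the frequency of visits to $(\zeta,2\zeta)$ tends to $\beta=\mu_\eta((\zeta,2\zeta))>0$. Hence $\mathbb Q(\zeta<\xi_N<2\zeta)\ge\beta/2$ for infinitely many $N$.

For large such $N$, with $\mathbb Q$-probability at least $\beta/4$, we have both $Z_N\le\exp(2K_1\eta^2N)$ and (3.13) with $S=\eta N/2$. The original probability of (3.13) is thus at least

$$\frac\beta4\exp(-2K_1\eta^2N)=\frac\beta4\exp(-4K_1\eta S).$$

Choose $\eta<\varepsilon/(4K_1)$, and then take $N$ large. The last expression exceeds $\exp(-\varepsilon S)$, and inner regularity provides the compact set $U$. □

### 3.4 The exact exponents

**Theorem 3.9** *Let $(d,\varphi)$ be a regular pair at $x^*$ in a Euclidean space of dimension at least two, and assume (A3). Let $\{x_n\}$ be generated by Algorithm 1 with random relaxation. Then, almost surely, $G_n=O(n^{-2+\varepsilon})$ for every $\varepsilon>0$. If $x_1$ is generic, then $\{x_n\}$ almost surely converges to $x^*$ with exponent $2$.*

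*Proof* Fix $\varepsilon\in(0,1)$. The constants and the threshold $G_*$ may now depend on $\varepsilon$. In Steps 1–4 we find $\theta\in(0,1/2]$ such that, for late $n$,

$$\mathbb P\bigl(G_{n+\lceil K\log(1/G_n)\rceil}\le(1-\theta)G_n\bigm|\mathcal F_n\bigr)\ge G_n^{1/2+\varepsilon}. \tag{3.17}$$

Write $G=G_n$, and say that *success* occurs when the gap first falls to $(1-\theta)G$ or below. We stop the construction as soon as this happens. Until then $G/2\le G_j\le G$, so $h_j\asymp G$. None of the constants below depends on $\theta$, which is chosen last.

*Step 1. We reach a fixed annulus.*

By Lemma 3.2(i), (3.3) and (3.8), $1+\|g_{j+1}\|\ge k(1+\|g_j\|)$. Also $Y_j\ge k\|g_j\|$, by (3.7) and (3.8). For a sufficiently large constant $a\ge1$, it follows that

$$\|g_j\|>a\quad\Longrightarrow\quad Y_j\ge\Lambda\ \text{ and }\ \|g_{j+1}\|\ge1. \tag{3.18}$$

Suppose instead that $\|g_j\|<1/a$ and $c_j\ge\bar c/2$. A nontangential step gives $\Gamma_j\ge kG$, which is a success if $\theta$ is small. For a tangential step, (3.8) gives $\|v_j\|\le2\|x_j\|/a$ once $G_*$ is small. Then $\|x_{j+1}-x_j\|\ge ka\|x_j\|$ by (3.4). If $a$ is large enough, (3.3) and (3.8) imply $\|g_{j+1}\|\ge1$.

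While $\|g_j\|>a$, Lemma 3.2(iii) shows that $\|x_j\|$ decreases, and that it decreases by a fixed factor whenever $c_j\ge\bar c/2$. Since $kG\le\|x_j\|\le G^{1/2}$, there can be at most $K\log(1/G)$ steps of the latter kind. The expected waiting time for that many parameters $c_j\ge\bar c/2$ is $O(\log(1/G))$.

Combining these facts with Markov's inequality, we find that with probability at least $k$, within $K\log(1/G)$ steps, either success occurs or the state reaches

$$\mathcal A=\{g\in V:1/a\le\|g\|\le a\}.$$

*Step 2. We reach a neighborhood of an eigenspace.*

Choose $\zeta>0$ so small that

$$c_b(g):=\frac{\|g\|^2}{b\,q(g)}<\frac{\bar c}2 \tag{3.19}$$

for all eigenvalues $b$ and all $\|g\|\le3\zeta$. Put

$$[g]_b=\sum_{b'\ne b}\|E_{b'}g\|,\qquad\mathcal T_b=\{g:\zeta\le\|E_bg\|\le2\zeta,\ [g]_b\le\chi\},$$

where $0<\chi\le\min\{1,\zeta\}/2$. If there is only one eigenvalue, then $[g]_b=0$, any such $\chi$ will do, and Step 3 is omitted. Otherwise we choose $\chi$ as follows.

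Apply Lemma 3.8 at each point of the compact set $\{g\in V_b:\zeta\le\|g\|\le2\zeta\}$. By continuity and the compactness of $U$, the same triple $(N,S,U)$ works on a compact neighborhood of that point in $V$. More precisely, (3.12) gives

$$\zeta<\|E_bg^N\|<2\zeta,\qquad[g^N]_b\le\exp(-S)[g^0]_b \tag{3.20}$$

for all $g^0$ in the neighborhood and all parameters in $U$. Select finitely many such neighborhoods whose interiors cover the set. Take $\chi$ so small that they cover $\mathcal T_b$, for every $b$. We call the selected triples *blocks*.

By Lemma 3.7, from each point of $\mathcal A$ some model orbit leads to an eigenvector of norm $3\zeta/2$. This eigenvector is interior to some $\mathcal T_b$. The endpoint remains interior when the initial point and the parameters vary in small compact neighborhoods. By the compactness of $\mathcal A$ and Lemma 3.6, the actual state reaches some $\mathcal T_b$ within $K$ steps with probability at least $k$.

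*Step 3. We approach the eigenspace to within $G^{1/2}$.*

Let $g_j\in\mathcal T_b$, and choose the first block $(N,S,U)$ whose neighborhood contains $g_j$. With probability at least $\exp(-\varepsilon S)$, the next $N$ parameters belong to $U$. In that case, (3.20) and Lemma 3.6 give, for small $G_*$,

$$g_{j+N}\in\mathcal T_b,\qquad[g_{j+N}]_b\le\exp(-S)[g_j]_b+KG.$$

Repeat this until the values $S_1,S_2,\dots$ of the blocks used have a sum of at least $\frac12\log(1/G)$. There are finitely many blocks and every $S_i\ge1$, so this takes at most $K\log(1/G)$ steps. At the end,

$$[g]_b\le\chi G^{1/2}+2KG\le G^{1/2}.$$

Let $\bar S$ be the largest value of $S$ among the blocks. The probability of accumulating a sum of at least $y$ in this way is at least $\exp(-\varepsilon(y+\bar S))$. This is trivial for $-\bar S\le y\le0$. For $y>0$ it follows by induction on $\lceil y\rceil$, conditioning on the first block. Hence Step 3 is completed with probability at least $kG^{\varepsilon/2}$.

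*Step 4. We make one long step.*

Now $g_j\in\mathcal T_b$ and $[g_j]_b\le G^{1/2}$. Since $\zeta/2\le\|g_j\|\le3\zeta$, (3.19) shows that $c_b(g_j)$ lies in a fixed compact subinterval of $(0,\bar c)$. With probability at least $kG^{1/2}$, we therefore have

$$|c_j-c_b(g_j)|\le G^{1/2}.$$

The corresponding step $t$ in (3.11) satisfies $|1-tb|\le KG^{1/2}$. By Lemma 3.6, $\|g_{j+1}\|\le KG^{1/2}$. It follows from (3.8) that

$$\|x_{j+1}\|\asymp G,\qquad\|v_{j+1}\|\le KG^{3/2}.$$

With probability at least $k$ we also have $c_{j+1}\ge\bar c/2$, and so $m_{j+1}\ge kG^2$. If step $j+1$ is tangential, (3.4) gives $\Gamma_{j+1}\ge kG$. Otherwise Lemma 3.2(ii) gives the same bound. This is a success if $\theta$ is small enough.

Steps 1–4 take at most $K\log(1/G)$ iterations and produce success with probability at least $kG^{1/2+\varepsilon/2}$. Decreasing $G_*$ once more, we obtain (3.17).

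*Step 5. We deduce the rate.*

Put $\ell_j=(1-\theta)^j$, and let $T_j$ be the first $n$ with $G_n\le\ell_j$. By Theorem 3.4(i), $T_j$ is almost surely finite.

Let $j$ be large. Whenever $\ell_{j+1}<G_n\le\ell_j$, (3.17) shows that the next $\lceil Kj\rceil$ steps reach the level $\ell_{j+1}$ with conditional probability at least $\ell_{j+1}^{1/2+\varepsilon}$. Starting at $T_j$, the probability that $\lceil j\ell_{j+1}^{-1/2-\varepsilon}\rceil$ consecutive trials all fail is thus at most $\exp(-j)$. By the Borel–Cantelli lemma, almost surely,

$$T_{j+1}-T_j\le Kj^2\ell_j^{-1/2-\varepsilon}$$

for all large $j$. Summing gives $T_{j+1}\le\ell_j^{-1/2-2\varepsilon}$ for all large $j$. For $T_j\le n<T_{j+1}$, we conclude that

$$G_n\le\ell_j\le n^{-2/(1+4\varepsilon)}.$$

Letting $\varepsilon$ tend to zero along a sequence proves the first assertion.

Finally, let $x_1$ be generic. For late $n$, we have $Dr_n\le G_n$ and $r_n\le\|x_n\|\le Y_nG_n/D$. Lemma 3.5 now gives the remaining bounds in Definition 2.6. □

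The next theorem shows that the spectral assumption cannot be dropped.

**Theorem 3.10** *Let $(d,\varphi)$ be a regular pair at $x^*$, let $x_1$ be generic, and suppose that $B_0$ has no real eigenvalue. Then Algorithm 1 with random relaxation almost surely converges to $x^*$ with exponent $1$.*

*Proof* The operators $(1-\tau)I-\tau B_0$, $0\le\tau\le1$, are invertible. Hence

$$\|(I-tB_0)g\|\ge k(1+t)\|g\|,\quad\forall t\ge0,\ g\in V. \tag{3.21}$$

Fix $\sigma\in(1/2,1)$, and let $n$ be late. The constants may depend on $\sigma$.

Suppose first that step $n$ is tangential, and put $t=m_n/\|v_n\|^2$. By (3.7) and (3.8),

$$PBx_n=Pv_n+O(\|x_n\|^2),\qquad v_n=Pv_n+O(\|x_n\|\|v_n\|).$$

Using (3.4), (3.21) and $(1+t)\|v_n\|\ge2m_n^{1/2}$, we get

$$\|PBx_{n+1}\|\ge k(1+t)\|v_n\|-K\|x_n\|^2\ge kc_n^{1/2}\|x_n\|-K\|x_n\|^2.$$

By (3.3), $kc_n^{1/2}\le\|g_{n+1}\|+K\|x_n\|$. If $X_{n+1}\ne0$, then $\|x_n\|\le\Lambda r_{n+1}/\kappa$ by Lemma 3.2(i), so the right-hand side is at most $KX_{n+1}^{-1/2}$. Thus every tangential step satisfies

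$$X_{n+1}\le K/c_n.$$

Note that $\mathbb Ec_n^{-\sigma}<\infty$.

Suppose next that a nontangential step is possible from $x_n$. Lemma 3.2 and (3.8) give $Y_n<\Lambda$ and $\|g_n\|^2\le Kr_n$, so $X_n\ge k/r_n$. We also have $X_{n+1}\le1/(\kappa r_n)$. By Lemma 3.3,

$$\mathbb E(X_{n+1}^\sigma\mid\mathcal F_n)\le K\int_0^{1/(\kappa r_n)}y^{\sigma-3/2}\,dy\le Kr_n^{1/2}X_n^\sigma.$$

For small $G_*$, the two cases together give

$$\mathbb E(X_{n+1}^\sigma\mid\mathcal F_n)\le K+\tfrac12X_n^\sigma.$$

Condition on a late index, as in Lemma 3.5. Then the $\sigma$th moments of $X_n$ are bounded. Since $\sigma<1$ may be arbitrarily close to $1$, Lemma 2.9 and (3.9) give $r_n^{-1}=O(n^{1+\varepsilon})$ almost surely for every $\varepsilon>0$. Theorem 3.4(i) and the density assertion of Lemma 3.5 complete the proof. □

**Remark 3.11** If $q(se)=1+s^2$, then $\omega=i$. For fixed $c$, the reciprocal step $1/t=s^2/(c(1+s^2))$ then has the arcsine law on $(0,1/c)$ under $\mu$. In this case (3.15) is the equalization property behind the gradient methods of [11–13]. There the law of the steps is prescribed, whereas here the hybrid projection generates it.

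## 4 Applications

We now verify (A3) for three standard problems.

### 4.1 Constrained convex minimization problem

Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Its minimizers over $C$ are the points of $VI(C,\nabla f)$.

**Theorem 4.1** *Let $2\le\dim H<\infty$, $0<\lambda<1/L$ and $0<\bar\gamma\le2(1-\lambda L)$. Suppose that $x^*$ is a regular solution of (1.1) with $F=\nabla f$. Apply Algorithm 1 to (1.2) with random relaxation.*

*For every $x_1\ne x^*$, almost surely $G_n=O(n^{-2+\varepsilon})$ for all $\varepsilon>0$. If $x_1-x^*$ is not an eigenvector of $M-MJM$, then $\{x_n\}$ almost surely converges to $x^*$ with exponent $2$.*

*Proof* Both $\nabla f$ and $P_C$ are gradients of convex functions. Their derivatives $A$ and $J$ are therefore symmetric and positive semidefinite. Hence $(1-\lambda L)I\le M\le I$, and $B=M-MJM$ is symmetric with $B\le I$.

It follows that $B_0$ is symmetric, with eigenvalues at most $1$. For a unit vector $e$ and an eigenvalue $b'$ of $B_0$, (2.2) gives

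$$\bar c\,b'\Phi(B^{-1}e)=\bar c\,b'\langle M^{-1}e,e\rangle\le\frac{\bar\gamma}{2(1-\lambda L)}\le1.$$

Thus (A3) holds. Apply Lemma 2.5 and Theorem 3.9. □

The correction term in He's direction matters here. The derivative $I-JM$ of the ordinary residual need not be symmetric when constraints are active, but the derivative of $d$ is symmetric.

### 4.2 Split feasibility problem

Let $H_1,H_2$ be real Hilbert spaces of any dimension, and let $W:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem [17] asks for $x\in C$ with $Wx\in Q$. We treat the case in which $C=H_1$ and $Q\subset H_2$ is a closed affine subspace of finite codimension. The solution need not be unique.

**Theorem 4.2** *In this setting, suppose that $W^{-1}Q\ne\emptyset$. Let $F=W^*(I-P_Q)W$, $0<\lambda<\|W\|^{-2}$ and $0<\bar\gamma\le2(1-\lambda\|W\|^2)$. Let $A$ be the linear part of $F$, and put $x^*=P_{W^{-1}Q}x_1$.*

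*If $x_1-x^*$ is nonzero and is not an eigenvector of $A-\lambda A^2$, then Algorithm 1, applied to (1.2) with random relaxation, almost surely converges to $x^*$ with exponent $2$.*

*Proof* We have $Fx=A(x-x^*)$, where $A$ is self-adjoint, positive semidefinite and of finite rank. Also $W^{-1}Q=x^*+\ker A$, so $x_1-x^*\in\operatorname{ran}A$.

The vector $x_{n+1}-x_1$ is a linear combination of $x_1-x_n$ and $d(x_n)$. By induction, the algorithm runs in $x^*+\operatorname{ran}A$. This space has finite dimension, and the assumption on $x_1$ forces the dimension to be at least two. On it, $A$ is positive definite and $B=\lambda A-\lambda^2A^2$. Theorem 4.1 applies. □

### 4.3 Fixed point problem

The same theorem covers the hybrid method of Nakajo and Takahashi [5].

**Theorem 4.3** *Let $2\le\dim H<\infty$, and let $T:H\to H$ be nonexpansive. Suppose that*

$$T(x^*+u)=x^*+Ju+O(\|u\|^2),$$

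*where $J$ is symmetric and $I-J$ is invertible. In (3.1), take*

$$z_n=(1-\gamma_n/2)x_n+(\gamma_n/2)Tx_n,$$

*with random relaxation and any $\bar\gamma\in(0,2)$. If $x_1-x^*$ is nonzero and is not an eigenvector of $J$, then $\{x_n\}$ almost surely converges to $x^*$ with exponent $2$.*

*Proof* Put $d=(I-T)/2$ and $\varphi=\|d\|^2$. The point $x^*$ is isolated in the convex set of fixed points, so it is the only fixed point. Nonexpansiveness gives (A1). Condition (A2) holds with $B=(I-J)/2$ and $\Phi(u)=\|Bu\|^2$. Since $B$ is symmetric and $B\le I$, condition (A3) holds as well. Apply Theorem 3.9. □

## 5 Examples

The conclusions in this section follow from the theorems and do not rely on numerical computation. We take $C=H$, use random relaxation, and let $Fx=Ax$ with $A$ monotone and invertible. Then $x^*=0$ is regular and $B=\lambda A-\lambda^2A^2$.

**Example 1** Let $H=\mathbb R^m$ with $m\ge2$, and let $A=\operatorname{diag}(1,2,\dots,m)$. Take $\lambda=1/(2m)$ and $\bar\gamma=1$. The diagonal entries of $B$ are distinct. By Theorem 4.1, the exponent is almost surely $2$ for every $m$ and every starting point off the coordinate axes. By Theorem 3.4, each of these starting points also admits parameter sequences with error of exact order $1/n$.

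**Example 2** Consider the skew-symmetric matrix of [7, Example 2] with $m$ even, so that $A^2=-I$. Let $0<\lambda<1$ and $x_1\ne0$. The iterates stay in the plane spanned by $x_1$ and $Ax_1$. In this plane, $B=\lambda A+\lambda^2I$ has no real eigenvector, and (A3) holds because $\dim V=1$. The exponent is almost surely $2$ for every $\bar\gamma<2$.

**Example 3** Let $H=\mathbb R^3$, $Ax=x+e_3\times x$ and $0<\lambda<1/2$. This operator is strongly monotone. On $e_3^\perp$, the eigenvalues of $B$ are $\lambda\pm i(\lambda-2\lambda^2)$, and the only real eigenvectors of $B$ are the multiples of $e_3$. By continuity, $B_0$ has no real eigenvalue when $\nu$ is close to $e_3$. Theorem 3.10 therefore gives the exponent $1$ for all starting points in a narrow cone about $e_3$, excluding its axis.

## 6 Conclusion

For a regular problem in a Euclidean space of dimension at least two and a generic starting point, the hybrid projection and contraction method has error of order $1/n$ for some relaxation sequences. For convex minimization with $\bar\gamma\le2(1-\lambda L)$, independent random parameters raise the exponent to exactly $2$ in every such dimension, without further evaluations of $F$ or $P_C$. When the compressed derivative has no real eigenvalue, the exponent remains $1$.

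These results are asymptotic, and their constants depend on the problem. They do not cover nonzero inertial parameters, a constant relaxation parameter with a random starting point, compressed derivatives with both real and nonreal eigenvalues, or problems that cannot be reduced to finite dimension.
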